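# Worst Cases of Proactive Work Stealing with I/O Futures, with and without Rebalancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Proactive work stealing hides I/O latency by suspending the whole deque of a blocked worker and donating it to a random worker. Singer, Agrawal and Lee state that it runs a program with work $T_1$ and span $T_\infty$ on $P$ workers in expected time $O(T_1/P+T_\infty\lg P)$. Their analysis needs the donated deques to stay evenly spread. We study the scheduler in a synchronous unit-cost model, with and without a rebalancing rule meant to keep them so: a worker that loses a deque receives one from a random worker.

With the rule, the bound is false. For every $P\ge18$ there are fixed programs of arbitrarily large parallelism whose expected running time is $\Omega(T_1)$. Without the rule, we determine the worst case for programs in which only the main task touches futures other than I/O futures. At parallelism $\Theta(hP)$ with $h\ge1$, it is
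$$\Theta\!\left(\frac{T_1}{P}+\frac{T_\infty\lg P}{\lg(2+(\lg P)/h)}\right).$$
For these programs, deleting the rule restores the stated bound, and its factor $\lg P$ cannot be replaced by any $o(\lg P)$ function of $P$.

## 1 Introduction

A task parallel program that performs I/O should keep its processors busy while requests are outstanding. Muller and Acar [2016] formalized this goal by counting latency in the span $T_\infty$ and leaving it out of the work $T_1$. Their scheduler takes expected time $O(T_1/P+T_\infty U(1+\lg U))$ when at most $U$ requests can be pending together.

Singer, Agrawal and Lee [2019] (SAL) express I/O operations as futures and schedule them with ProWS, the proactive work-stealing algorithm of Singer, Xu and Lee [2019] (SXL). In ProWS, a blocked worker donates its deque to a random worker and starts stealing. Each worker therefore has a **pool** of donated deques. SAL state the bound $O(T_1/P+T_\infty\lg P)$, which gives linear speedup at parallelism $\Omega(P\lg P)$. Classical work stealing needs only parallelism $\Omega(P)$, so it is natural to ask whether the logarithm is necessary.

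The logarithm comes from a **load lemma**, which says that with $D$ stealable deques, every worker is likely to hold at most $D/P+O(\lg P)$ of them. Deques arrive at random pools, but they do not leave from random pools. To compensate, ProWS has a **rebalancing rule**: when a pool loses a deque, it is given one from a random pool. SAL adopt ProWS unchanged, although their summary of it omits this rule. We write ProWS⁺ for the scheduler with the rule and ProWS⁻ for the scheduler without it. Section 2 defines both and says where each detail comes from.

We show that the rule can destroy parallel speedup. When a large batch of short deques drains, one pool outlasts the others. Each time that pool loses a short deque, it draws a deque from elsewhere, and eventually it has collected every long deque in the system. From then on, all the available work sits at one victim, which thieves visit about once per step.

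Without the rule, the scheduler behaves much better, but proving this takes a different argument. We bound the number of steal attempts made while some pool is large, and we charge them to the work.

**Summary of contributions:**

- For every $P\ge18$, we construct programs of arbitrarily large parallelism on which ProWS⁺ takes time at least $T_1/32$ with probability at least $0.9$. Thus it satisfies no bound of the form $O(T_1/P+f(P)\,T_\infty)$. The programs are fixed in advance and touch each future once. A variant that touches futures many times uses no I/O at all (Section 4).

- Call a program an **I/O program** if only its main task touches ordinary (non-I/O) futures. Spawns, syncs and I/O futures are unrestricted. For $h\ge1$, let
$$\mu(h,P)=h+\frac{\lg P}{\lg(2+(\lg P)/h)}.$$
This is the order of the maximum load when $hP$ balls are thrown into $P$ bins. We construct I/O programs of parallelism $\Theta(hP)$ on which ProWS⁻ takes expected time $\Omega(T_\infty\,\mu(h,P))$ (Section 4).

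- We prove the matching upper bound for ProWS⁻ on all I/O programs of that parallelism. On this class, parallelism $\Omega(P\lg P)$ is necessary and sufficient to guarantee linear speedup (Section 5).

## 2 Preliminaries

This section defines the programs and the two schedulers. Throughout, $P\ge2$.

**Execution DAG:** Programs use `spawn`, `sync`, `fut-create` and `get`. A `sync` waits for spawned children but not for futures. A `get` **touches** a future and waits for it.

A computation is a fixed DAG of unit-time nodes with one root and out-degree at most two. A `spawn` or `fut-create` node has two children, the first node of the new task and the **continuation**, and it is their only parent. The child of a `get` node is a **future join** node, whose other parent is a **put** node of the future. An ordinary future that is touched $r$ times ends in a chain of $r$ put nodes, one for each touch.

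An I/O call is a **setup** node with two children. One is the caller's next node. The other is an I/O put node, reached by an edge whose weight is the latency, a positive integer. The children of an I/O put are future join nodes, and the setup node precedes every `get` on its future. All other edges have weight one.

The work $T_1$ is the number of nodes. The depth $d(u)$ is the largest weight of a path from the root to $u$. The span is $T_\infty=1+\max_u d(u)$, and the parallelism is $T_1/T_\infty$.

**Time:** Execution proceeds in steps. If a setup node with latency $\ell$ runs in step $t$, its put runs for free at the start of step $t+\ell$. Within a step, the workers take one **action** each, in a fixed order. A worker executes its assigned node if it has one, and otherwise makes a steal **attempt**. Deque bookkeeping is free. The running time $T_P$ is the number of steps until all nodes have run.

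**Proactive Work Stealing:** Each worker $v$ has an active deque and a pool of $n_v$ nonempty inactive deques. At a `spawn` or `fut-create`, the worker pushes the continuation on the bottom of its active deque and enters the child. If it ends a task or reaches a `sync` and has no successor to run, it pops the bottom node, if there is one. The remaining rules follow. All random choices are uniform and independent.

1. **Suspend.** At a `get` whose put has not run, the worker marks its deque *suspended* and starts a new empty one. If the suspended deque is nonempty, it is donated to the pool of a random worker.
2. **Resume.** When that put runs, the future join node is pushed on the bottom of the suspended deque, which becomes *resumable*. If the deque is in no pool, it is donated to a random worker.
3. **Steal.** A thief picks a random victim $v$ and then **hits** a random one of the victim's $n_v+1$ deques. If the deque is *muggable*, the thief takes it as its own active deque and pops the bottom node. Otherwise the thief takes the top node, if any. A pooled deque that becomes empty leaves its pool. A resumable deque that is hit and stays nonempty becomes muggable.
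4. **Rebalance (ProWS⁺ only).** When a hit removes a deque from the pool of $v$, the thief picks a random worker $v'$. If $v'\ne v$ and the pool of $v'$ is nonempty, one of its deques moves to the pool of $v$. Our results hold whichever deque is moved.

SAL refer the reader to SXL for some of these details. Rule 4, the muggable state, and the fresh donation in Rule 2 are stated from my recollection of SXL, and I have not rechecked them against the printed pseudocode. All theorems below concern the rules as given here.

We use the usual structural invariant of work stealing. From top to bottom, a deque holds continuations of `spawn` and `fut-create` nodes that enclose its current node, outermost first, possibly followed by a resumed future join node. Every rule preserves this form. In particular, **depths strictly increase down a deque**.

## 3 The Construction

Both lower bounds use one family of programs. A pool holding $k$ suspended deques of length $L$ needs $\Omega(kL)$ steps to drain. We keep such deques suspended by slow reads that the rest of the program does not wait for until the very end. The span counts this latency once, but the scheduler pays for it in each of $k$ phases.

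### The Program

`Compute(t)` is a serial chain of $t$ nodes. `Wait(t)` issues a read of latency $t$ and immediately calls `get` on it.

```
Tower(i, j):  if j > 1:  spawn Tower(i, j-1);  sync
              else:      fut-create Wait(ℓ_i)

Burst():      Wait(Λ)
              repeat N times:  spawn { Wait(λ); Compute(λ) }
              sync

Phase():      fut-create Burst()        // omitted for ProWS⁻
              for i = 1..m:  spawn Tower(i, L)
              sync
              Compute(L)

Main():       repeat k times:  Phase()
              get each ordinary future once
```

Fix integers $h\ge1$, $m=hP$ and $k$ with $16h\le k\le m$, and let $\delta=1/(100k)$. We choose $B,N,\lambda,B',L$ in this order, each a sufficiently large polynomial in $m$ and the earlier ones, with $L$ a multiple of 8. Set
$$L'=L+2,\qquad \Lambda=hL'+B,\qquad \ell=kL/8,$$
$$r_i=\lceil i/P\rceil-1,\qquad \ell_i=\ell-L-r_iL'.$$
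Since $\ell\ge2hL$, we have $\Lambda+B'\le\ell$ and $\ell_i\ge2$. This is an I/O program, and it touches every future once.

**Lemma 1.** *We have $kmL\le T_1\le4kmL$ and $kL\le T_\infty\le4kL$.*

*Proof.* The lower bounds are immediate. A call `Tower(i, L)` has $3L+O(1)$ nodes, and a burst has $O(N\lambda)\le L$. A phase therefore has at most $3mL+2L+O(m)$ nodes, counting its share of the final gets.

Outside future tasks, a path gains at most $3L+O(m)$ per phase. It enters at most one ordinary future, since these are touched only at the end, and it gains at most $\ell+L$ there. The upper bounds follow from $m\ge k\ge16$. ∎

A worker that starts `Tower(i, L)` spends exactly $L'$ consecutive steps **building** it. It pushes $L$ continuations, issues the read, and suspends. We call the resulting deque a **tower** and its last continuation the **base**. Until the base has run, each of the other $L-1$ continuations is a `sync` that enables nothing. The phase cannot pass its own `sync` until every base has run.

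A phase starts **clean** if its first node is assigned, no other node is assigned or in a deque, and no I/O is pending. We analyze one phase that starts clean, numbering its steps from 1.

### Building and Trapping the Towers

The towers are built in $h$ waves, during which almost no worker is free to steal.

**Lemma 2.** *Under either scheduler, the following hold with probability at least $1-\delta$. Every tower is donated by step $\Lambda$, and its read completes in a step in $(\ell,\ell+B]$. For every $t\ge0$, the first $\Lambda+t$ steps contain at most $P(B+t)$ attempts.*

*Proof.* Let tower $i$ start in step $t_i$. Towers start in order, and some worker builds at least $r_i+1$ of the first $i$ towers. Hence $t_i>r_iL'$. The read of tower $i$ completes in step
$$t_i+L+\ell_i=\ell+(t_i-r_iL')>\ell. \tag{1}$$

Consider the period that lasts until tower $m$ starts or step $\Lambda$ ends, whichever comes first. No I/O completes in this period. The next `spawn` of the phase's loop is always assigned or at the top of a deque, and no pool has more than $m$ deques. While that `spawn` is in a deque, each attempt takes it with probability at least $1/(P(m+1))$. The period thus contains $O(m^2P)$ attempts in expectation. By Markov's inequality, it contains at most $B/3$ with probability at least $1-\delta$.

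Assume this event. Since $L>B$, no base is stolen in the period. Every action other than building is an attempt, the execution of a stolen node, or the execution of one of the first three nodes of the phase. There are fewer than $B$ such actions.

Suppose that $t_i>r_iL'+B$. In the first $r_iL'+B$ steps, every worker then builds for more than $r_iL'$ steps, and so starts at least $r_i+1$ towers. This makes at least $i$ towers in total, a contradiction.

Thus $t_i\le r_iL'+B$. All building ends by step $\Lambda$, and (1) gives the completion times. The first $\Lambda+t$ steps contain at most $P(\Lambda+t)-mL'=P(B+t)$ attempts. In particular, since $PB<L$, each tower is nonempty when it is suspended. ∎

**Lemma 3.** *Assume the conclusion of Lemma 2. Suppose that at the end of a given step in $[\Lambda,\ell]$, the burst (if any) has finished and one pool holds $k$ towers with at least $L/2$ nodes each. Under ProWS⁺, suppose also that $k=m$. Then, with probability at least $1-2\delta$, the phase lasts more than $\ell$ steps and leaves a clean start for the next phase.*

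*Proof.* From the given step through step $\ell$, nothing is resumed or donated. Rule 4 moves nothing, because under ProWS⁺ all other pools are empty.

The number of attempts on the pool's owner in this time is dominated by a binomial variable of mean $\ell$. By a Chernoff bound, it is less than $4\ell=kL/2$ with probability at least $1-\delta$. In that case, some tower still holds its base after step $\ell$.

`Compute(L)` therefore starts after step $\ell$, and $B$ steps later all reads have completed. Apart from the main task, at most $m$ future tasks remain. Each has $O(1)$ nodes left, and its next node is assigned or alone in a pooled deque. The other workers finish these in $O(m^2P)$ expected steps. By Markov's inequality, they do so before `Compute(L)` ends with probability at least $1-\delta$. ∎

## 4 Lower Bounds

It remains to get $k$ towers into one pool. Rebalancing will do this for $k=m$. Without rebalancing, we use the imbalance of the random donations.

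### With Rebalancing

We first isolate the effect of Rule 4. The argument is a biased version of Banach's matchbox problem [Feller 1968]: two large pools are unlikely to run out at nearly the same time.

**Lemma 4 (Gathering).** *Suppose that the pools contain $m$ towers that are never removed and at most $N$ one-node deques, and that each pool has at least $N/(3P)$ deques. Run steal attempts under ProWS⁺, with no donations, until the one-node deques are gone. With probability at least $1-\delta$, all the towers end in one pool.*

*Proof.* We observe the pools between attempts. Call a pool *live* if it contains a one-node deque. Initially every pool is live. A pool receives a deque only when it has just lost a one-node deque, so a pool that dies stays dead. Each removal, together with its rebalancing, lowers exactly one pool size by one.

*Step 1: two live pools shrink at almost equal rates.* Let $\alpha_u$ be the number of one-node deques in pool $u$, divided by $n_u+1$. Let $a=\sum_u\alpha_u$, and let $z$ be the number of empty pools. An attempt lowers the size of a live pool $v$ in one of two ways. It may remove a deque elsewhere and pick $v'=v$. Or it may remove a deque at $v$ and pick $v$ or an empty pool as $v'$. The total probability is
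$$\frac{a-\alpha_v}{P^2}+\frac{\alpha_v(1+z)}{P^2}=\frac{a+z\alpha_v}{P^2}.$$

Fix two pools $v,w$. While both are live, call an attempt a *move* if it lowers $n_v+n_w$. Given the history and that an attempt is a move, it lowers $n_v$ with probability
$$p=\frac{a+z\alpha_v}{2a+z(\alpha_v+\alpha_w)}.$$
This lies between $1/2$ and $\alpha_v/(\alpha_v+\alpha_w)$. A live pool $u$ has $\alpha_u\ge1/(m+2)$ and $1-\alpha_u\le(m+1)/(n_u+1)$. Consequently both $p$ and $1-p$ are at least $1/(m+3)$, and
$$\left|p-\tfrac12\right|\le\frac{1-\min(\alpha_v,\alpha_w)}2\le\frac{m+1}{2}\left(\frac1{n_v+1}+\frac1{n_w+1}\right).$$
For each $i$, the expected number of moves made with $n_v=i$ is at most $m+3$, and likewise for $w$. The expected sum of $|p-\frac12|$ over all moves is therefore at most $(m+3)^2\ln(N+m+1)$.

*Step 2: one pool outlasts the others by a wide margin.* Couple the change in $n_v-n_w$ at move $j$ with a sign $\xi_j$ that is fair given the past, so that the two disagree with probability $|p-\frac12|$. After either pool dies, extend the sequence with fresh fair signs. The $\xi_j$ are then independent.

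Let $Q=\lceil N^{1/4}\rceil$, and let $S$ and $X$ be the initial values of $n_v+n_w$ and $n_v-n_w$. Call the pair *bad* if both pools are live at a moment when $n_v+n_w=Q$. At such a moment $|n_v-n_w|\le Q$. So a bad pair has more than $Q$ disagreements or satisfies
$$|X+\xi_1+\dots+\xi_{S-Q}|\le3Q.$$
By Step 1 and Markov's inequality, the first event has probability $O(m^2\ln(N+m)/Q)$. The second has probability $O(Q/\sqrt{S-Q})=O(\sqrt P\,N^{-1/4})$. For large enough $N$, no pair is bad with probability at least $1-\delta/2$.

Assume that no pair is bad, and consider the last attempt before which at least two pools are live. Any two of them hold more than $Q$ deques together. After this attempt, at least $Q-m$ one-node deques remain, all in a single pool $v^*$.

*Step 3: that pool collects the towers.* Every later removal occurs at $v^*$, so Rule 4 moves deques only into $v^*$. As long as some tower is elsewhere, each removal brings a tower to $v^*$ with probability at least $1/P$. Collecting all of them takes at most $mP$ removals in expectation. The $Q-m$ available removals fail to suffice with probability at most $mP/(Q-m)\le\delta/2$. ∎

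The burst creates the starting configuration of Lemma 4. It is too short to wear the towers down.

**Lemma 5.** *Under ProWS⁺, assume the conclusion of Lemma 2. With probability at least $1-4\delta$, at the end of step $\Lambda+B'$ the burst has finished and one pool holds all $m$ towers, each with at least $L/2$ nodes.*

*Proof.* The first $\Lambda+B'\le\ell$ steps contain at most $P(B+B')\le L/2$ attempts. The towers therefore stay suspended and keep $L/2$ nodes each. So we may analyze the process in which towers are never removed, which does not depend on $L$.

The burst's first read completes in step $\Lambda+2$. From then until its `sync` node runs, the next node of the burst's own code is assigned or alone in a deque. Until one of the $N$ reads completes, every pool has at most $m+1$ deques, and every worker makes an attempt at least once in five steps. If these reads never completed, the loop and its `sync` node would thus run within $O(NmP)$ expected steps. By the choice of $\lambda$, they run in fewer than $\lambda$ steps with probability at least $1-\delta$, and then no read completes in the meantime.

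In this event, the $N$ suspended deques are empty when their reads complete. They are donated as one-node deques within a window of fewer than $\lambda$ steps. A worker that steals one is busy for more than $\lambda$ steps, so at most $P$ are removed before the last donation. By a Chernoff bound, every pool receives at least $N/(2P)$ of the donations with probability at least $1-\delta$. Every pool then has at least $N/(2P)-P\ge N/(3P)$ deques just after the last donation, and Lemma 4 applies.

Finally, while one-node deques remain, each attempt removes one with probability at least $1/(P(m+2))$. Each worker makes an attempt every $O(\lambda)$ steps. The burst thus ends in $O(NmP\lambda)$ expected steps, and by step $\Lambda+B'$ with probability at least $1-\delta$. ∎

**Theorem 6.** *For every $P\ge18$ and every integer $h\ge1$, there is a program of parallelism $\Theta(hP)$ and size polynomial in $hP$ on which ProWS⁺ takes time at least $T_1/32$ with probability at least $0.9$. It can be chosen to be either*

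*(a) an I/O program that touches every future once, or*

*(b) a program without I/O whose futures may be touched many times.*

*Proof.* For (a), take $k=m$. By Lemmas 2, 5 and 3, a phase that starts clean lasts more than $\ell$ steps and leaves a clean start, except with probability at most $7\delta$. All $k$ phases do so with probability at least $0.9$. Then $T_P\ge k\ell=m^2L/8$. Lemma 1 shows that this is at least $T_1/32$ and that the parallelism lies between $m/4$ and $4m$.

For (b), we let serial chains act as timers. Take $k=m=h(P-2)$ and $r_i=\lceil i/(P-2)\rceil-1$, and make three changes.

- Each phase begins with `H = fut-create Compute(ℓ)`.
- The burst begins with `Compute(Λ)` and `H' = fut-create Compute(λ)` in place of `Wait(Λ)`.
- Each `Wait(ℓ_i)` becomes a dummy node followed by `get(H)`, and each `Wait(λ)` becomes a dummy node followed by `get(H')`.

The work per phase grows by at most $mL/4+L$, and a path still gains at most $\ell+L$ inside futures. So Lemma 1 holds.

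Two workers run `Compute(ℓ)` and `Compute(Λ)` from before the first tower starts until after step $\Lambda$. The count in Lemma 2, applied to the other $P-2$ workers, gives $t_i\le r_iL'+B$. Both chains start by step $B$. For $t\ge B$, the first $\Lambda+t$ steps therefore contain at most $P(\Lambda+t)-mL'-2\Lambda\le P(B+t)$ attempts, which is all that the argument needs. The puts of `H` run in steps in $(\ell,\ell+B]$.

In Lemma 5, the burst's loop starts up to $B$ steps later, and up to two workers are occupied by timers. The puts of `H'` donate the $N$ one-node deques in $N<\lambda$ consecutive steps. With these substitutions, the proofs of Lemmas 5 and 3 and the final calculation apply as before. ∎

Taking $h\ge f(P)$ shows that ProWS⁺ has no expected bound of the form $O(T_1/P+f(P)T_\infty)$. The load lemma fails for it as well, since for $\Omega(\ell)$ steps of each phase one pool holds every donated deque.

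### Without Rebalancing

We use one published fact about balls thrown independently into bins. The bin loads are negatively associated [Dubhashi and Ranjan 1998]. In particular, the probability that all loads are below $k$ is at most the product of the individual probabilities.

**Theorem 7.** *For every $P\ge2$ and every integer $h\ge1$, there is an I/O program of parallelism $\Theta(hP)$ on which ProWS⁻ takes time $\Omega(T_\infty\,\mu(h,P))$ with probability at least $0.9$.*

*Proof.* Let $y=(\lg P)/h$ and $k=\lfloor\lg P/(4\lg(2+y))\rfloor$. If $k<16h$, then $\mu(h,P)=O(h)$. In that case, spawn $hP$ serial chains of length $hP$ and use $T_P\ge T_1/P$.

Otherwise, use the program of Section 3 without bursts. In a phase that starts clean, the towers go to independent random pools. A given pool receives at least $k$ of them with probability at least
$$\binom mk P^{-k}\left(1-\frac1P\right)^m\ge\left(\frac hk\right)^k4^{-h}\ge P^{-1/2}.$$
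Here we used $(k/h)^k\le(2+y)^k\le P^{1/4}$ and $4^h\le2^{k/8}\le P^{1/32}$. So some pool receives $k$ towers, except with probability at most $e^{-\sqrt P}$. This is at most $\delta$, since $P\ge2^{4k}$ and $k\ge16$.

Under the conclusion of Lemma 2, every tower has at least $L-PB\ge L/2$ nodes at the end of step $\Lambda$, so Lemma 3 applies. Each phase fails with probability at most $4\delta$. With probability at least $0.9$, we get $T_P\ge k\ell\ge kT_\infty/32$. Finally, $k=\Omega(\mu(h,P))$ because $k\ge16h$. ∎

## 5 Upper Bound and Analysis

This section analyzes ProWS⁻. Every action executes a node or is a steal attempt, so it suffices to count the attempts made before the computation ends.

Fix a real number $\theta$ with $2\le\theta\le P$, and let $g=\log_\theta P\ge1$. We charge the attempts made while all pools have $O(g)$ deques to the span, and the remaining attempts to the work.

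For a general program, let $F$ be the sum, over all `get` nodes on ordinary futures, of the number of `spawn` and `fut-create` nodes that enclose the `get`. The deques suspended on ordinary futures have total size at most $F$. An I/O program has $F=0$.

### Attempts While the Pools Are Small

This part follows Arora, Blumofe and Plaxton [1998], with SAL's device of letting the potential of a pending put decay over time.

**Lemma 8.** *For any $K\ge1$, the expected number of attempts made while $1+\max_vn_v\le K$ is $O(PKT_\infty)$.*

*Proof.* Give a node of depth $d$ the weight $8^{T_\infty-d}$. If a setup node $u$ ran $i$ steps ago and its put is pending, treat that put as having depth $d(u)+1+i$. Let $\Phi$ be the sum of the weights with the following coefficients:

- 1 for assigned nodes and pending puts;
- 3 for the top node of a muggable deque;
- 2 for every other node in a deque.

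Executing a node of weight $w$ replaces it by at most $2\cdot2\cdot w/8=w/2$. A put that remains pending loses $7/8$ of its weight in each step. Popping a node lowers $\Phi$.

A deque whose top node has weight $w$ contributes at most $(3+2/7)w$, because depths increase down the deque. A hit lowers the top coefficient by at least one and raises only the next coefficient, by at most one. It therefore lowers $\Phi$ by at least $7w/8$, which is at least a quarter of the deque's contribution.

So $\Phi$ never increases. It starts at $8^{T_\infty}$ and is at least 1 until the computation ends.

If the deques hold at least half of $\Phi$ and $1+\max_vn_v\le K$, an attempt lowers $\ln\Phi$ by at least $1/(8PK)$ in expectation. The expected number of such attempts is $O(PKT_\infty)$. If the deques hold less than half, then $\Phi$ falls by a quarter by the end of the next step. This can happen in only $O(T_\infty)$ steps. ∎

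Taking $K=T_1+1$ shows that $\mathbb E[T_P]$ is finite.

### A Potential Function for the Pools

The **height** of a pooled deque is $s+1$ if it is suspended with $s$ nodes, 2 if it is resumable, and 1 if it is muggable. While a deque stays in a pool, its height never increases. Every hit lowers its height or removes it.

We will designate some pooled deques as **tracked**. Let $c_v(x)$ be the number of tracked deques of height at least $x$ in pool $v$, and define
$$Z(x)=\frac1P\sum_v\theta^{c_v(x)},\qquad \Psi=\sum_{x\ge1}\ln Z(x).$$
Then $\Psi\ge0$, and initially $\Psi=0$. It rises only when a deque becomes tracked. Having one term for each height makes the effect of a steal telescope.

**Lemma 9.** *(a) Donating a tracked deque of height $y$ raises $\Psi$ by at most $\theta y/P$ in expectation.*

*(b) Let $c^*=\max_vc_v(1)$ and $K=1+\max_vn_v$. An attempt lowers $\Psi$ by at least $(c^*-g)/(2PK)$ in expectation.*

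*Proof.* For each $x\le y$, the donation multiplies $Z(x)$ by $1+(\theta-1)/P$ in expectation. Jensen's inequality gives (a).

For (b), let $\pi_v(x)=\theta^{c_v(x)}/(PZ(x))$, which is a probability distribution on $v$. Let $\Delta_v(x)=c_v(x)-c_v(x+1)$ count the tracked deques of height exactly $x$ in pool $v$. Each of these is hit with probability at least $1/(PK)$. Such a hit lowers $\ln Z(x)$ by at least $(1-1/\theta)\pi_v(x)\ge\pi_v(x)/2$. By Jensen's inequality,
$$\frac{Z(x+1)}{Z(x)}=\sum_v\pi_v(x)\,\theta^{-\Delta_v(x)}\ge\theta^{-\sum_v\pi_v(x)\Delta_v(x)}.$$
The expected decrease of $\Psi$ is therefore at least
$$\frac1{2PK}\sum_{x\ge1}\sum_v\pi_v(x)\Delta_v(x)\ge\frac1{2PK}\sum_{x\ge1}\log_\theta\frac{Z(x)}{Z(x+1)}=\frac{\log_\theta Z(1)}{2PK}.$$
Finally, $Z(1)\ge\theta^{c^*}/P$. ∎

Call a random set $A$ of donations **predictable** if the membership of each donation is decided before its destination is drawn. Let $M(A)$ be the largest number of its donations that go to one worker.

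**Lemma 10.** *For a predictable set $A$,*
$$\mathbb E\big[(M(A)-g)^+\big]\le\frac{\theta\,\mathbb E|A|}{P\ln\theta}\qquad\text{and}\qquad\Pr[M(A)\ge2g]\le\frac{\theta\,\mathbb E|A|}{P\ln P}.$$

*Proof.* Let $a_v$ count the donations of $A$ sent to $v$. The quantity $\ln(\frac1P\sum_v\theta^{a_v})$ starts at zero. As in Lemma 9(a), each donation in $A$ raises it by at most $\theta/P$ in expectation. Its final value is at least $(M(A)-g)^+\ln\theta$. This proves the first bound, and Markov's inequality gives the second. ∎

### Choosing Which Deques to Track

We cannot afford to track every donation. A long deque can block on a short read, be mugged, and block again many times, so the total donated height can far exceed $T_1$. For an I/O future, however, the completion time is already determined when the deque is donated. We use this to define reservations, which exist only in the analysis.

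A time step is **full** once it has $\lceil P/\theta\rceil$ reservations. Suppose that a deque with $s\ge1$ nodes is suspended in step $t_0$ on an I/O that completes in step $t_1$. Its **window** consists of the steps $t$ with $t_0<t<t_1$. Before its destination is drawn, we do the following.

- If the window has at least $s$ steps that are not full, the donation reserves the earliest $s$ of them, and the deque is tracked.
- Otherwise it reserves every step of the window that is not full, and the deque is **untracked**.

All other donations are tracked. We also divide time into **blocks** of $b=\lceil16\ln P\rceil$ steps. If an untracked deque has not left its pool by the end of the block containing $t_1$, it is **promoted** to tracked. Its height is then at most 2.

**Lemma 11.** *The total number $R$ of reservations satisfies $\mathbb E[R]\le8T_1$.*

*Proof.* Call a reservation *fresh* if its deque goes to a different pool from all the deques that reserved the same step earlier. There are fewer than $P/\theta\le P/2$ of those, so each reservation is fresh with probability at least $1/2$. It suffices to bound the expected number of fresh reservations by $4T_1$.

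A deque that leaves its pool before its I/O completes has lost all its $s$ nodes to thieves. No node is stolen twice, so such donations make at most $T_1$ reservations in total.

The other fresh reservations give distinct pairs $(t,v)$ such that pool $v$ is nonempty throughout step $t$. Let $e_j$ be the number of nonempty pools just before action $j$. The number of these pairs is at most $\sum_je_j/P$. Actions that execute nodes contribute at most $T_1$ to this sum. If action $j$ is an attempt, it hits a pooled deque with probability at least $e_j/(2P)$. Each such hit assigns a new node to the thief, so there are at most $T_1$ of them. Attempts thus contribute at most $2T_1$ in expectation. ∎

Call an attempt **crowded** if it is made while some pool has more than $4g$ untracked deques.

**Lemma 12.** *The expected number of crowded attempts is $O(\theta T_1)$.*

*Proof.* Let $A_t$ be the set of donations that reserve step $t$. For a block $\beta$, let $C_\beta$ be the set of initially untracked donations with $t_0\in\beta$ or $t_1\in\beta$. These sets are predictable, with $\sum_t|A_t|=R$ and $\sum_\beta|C_\beta|\le2T_1$.

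Consider an untracked deque present during a step $t\in\beta$ that never becomes full. If $t$ lies in its window, its donation belongs to $A_t$. If $t=t_0$, it belongs to $C_\beta$. If $t_1\le t$, it again belongs to $C_\beta$, since the deque has not been promoted.

So a step $t\in\beta$ that contains a crowded attempt is full, or has $M(A_t)\ge2g$, or has $M(C_\beta)\ge2g$. By Lemmas 10 and 11, the expected number of these steps is at most
$$\frac{8\theta T_1}{P}+\frac{8\theta T_1}{P\ln P}+b\cdot\frac{2\theta T_1}{P\ln P}=O(\theta T_1/P).$$
Each step contains at most $P$ attempts. ∎

Call an attempt **heavy** if it is not crowded and is made while $c^*\ge7g$.

**Lemma 13.** *The expected number of heavy attempts is at most $O(\theta(T_1+F))+\frac P2\,\mathbb E[T_P]$.*

*Proof.* At a heavy attempt, $K\le1+4g+c^*\le c^*+5g\le2(c^*-g)$. By Lemma 9(b), the attempt lowers $\Psi$ by at least $1/(4P)$ in expectation. The expected number of heavy attempts is thus at most $4P$ times the expected total increase of $\Psi$.

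The tracked donations have total height at most $2R+2F+2T_1$. The three terms cover suspensions on I/O, suspensions on ordinary futures, and resumptions of empty deques. By Lemmas 9(a) and 11, these donations raise $\Psi$ by $O(\theta(T_1+F)/P)$ in expectation.

The promotions at the end of block $\beta$ affect only $Z(1)$ and $Z(2)$. They raise $\Psi$ by at most
$$2M(C_\beta)\ln\theta\le2\ln P+2\,(M(C_\beta)-g)^+\ln\theta.$$
At most $T_P/b$ blocks end during the computation, so the first terms sum to at most $T_P/8$. By Lemma 10, the second terms sum to at most $4\theta T_1/P$ in expectation. Multiplying by $4P$ gives the claim. ∎

**Theorem 14.** *For every program and every $\theta\in[2,P]$, ProWS⁻ satisfies*
$$\mathbb E[T_P]=O\!\left(\frac{\theta\,(T_1+F)}{P}+T_\infty\log_\theta P\right).$$
*For $h\ge1$, its worst-case expected running time on I/O programs of parallelism $\Theta(hP)$ is $\Theta(T_\infty\,\mu(h,P))$.*

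*Proof.* At an attempt that is neither crowded nor heavy, $1+\max_vn_v\le12g$. Lemmas 8, 12 and 13 give
$$P(\mathbb E[T_P]-1)\le T_1+O(PgT_\infty)+O(\theta(T_1+F))+\tfrac P2\,\mathbb E[T_P].$$
Since $\mathbb E[T_P]$ is finite, the first claim follows.

For the second, we have $F=0$ and $T_1/P=\Theta(hT_\infty)$. Let $y=(\lg P)/h$. If $y\le4$, take $\theta=2$, which gives $O(hT_\infty)$. Otherwise take $\theta=\sqrt y$. Then both $\theta h=(\lg P)/\sqrt y$ and $\log_\theta P$ are $O(\lg P/\lg(2+y))$. Theorem 7 gives the matching lower bound. ∎

With $\theta=2$, Theorem 14 gives $O(T_1/P+T_\infty\lg P)$ for ProWS⁻ on all I/O programs. The ratio $\mu(h,P)/h=1+y/\lg(2+y)$ is bounded exactly when $h=\Omega(\lg P)$. Taking $h=\lceil f(P)\rceil$ shows that no positive $f(P)=o(\lg P)$ can replace $\lg P$ in that bound.

The program of Theorem 6(a) is an I/O program, so ProWS⁻ has linear speedup on it when $h\ge\lg P$. On that program, Rule 4 alone costs a factor of $\Omega(P)$.

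## 6 Related Work

**Work stealing with suspension:** The closest work is that of SAL and SXL, from which we take the scheduler and the model. Muller and Acar [2016] introduced the latency-weighted DAG. We know of no earlier lower bound on the running time of ProWS beyond the work and span bounds. Spoonhower et al. [2009] and Herlihy and Liu [2014] prove lower bounds for work stealing with futures, but these concern deviations and cache misses under parsimonious schedulers.

**Other ways to manage many deques:** The record-and-replay system of Utterback et al. [2017] also distributes suspended deques among the workers, using two random choices. Singer, Agrawal and Lee [2023] keep deques in centralized queues. Our theorems do not cover either design.

**Balls and bins with deletions:** Bansal and Kuszmaul [2022] show that oblivious deletions can defeat greedy two-choice allocation. They also record the folklore fact that deletions make the current number of balls a poor guide to the maximum load. Haeupler and Paramonov [2026] study how adaptive adversaries bias random assignments. In Theorem 6 the input is fixed, and the scheduler's own corrective moves produce the concentration.

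Exponential potentials are standard in load balancing; see Peres, Talwar and Wieder [2015]. Lemma 10 is an instance of that method. What Section 5 adds is the sum over heights in Lemma 9 and the reservations of Lemma 11.

## 7 Conclusion

The worst case of proactive work stealing depends on how deques move after they are donated. With Rule 4, no amount of parallelism guarantees more than constant speedup. Without it, I/O programs of parallelism at least $P$ take, in the worst case, their span times a balls-into-bins maximum load, up to constant factors. Guaranteeing linear speedup at parallelism $o(P\lg P)$ therefore requires a further change to the scheduler.

Our examples are large, and we make no claim about how often this behavior occurs in practice. We leave open whether the term $F$ in Theorem 14 can be removed. The reservation argument needs a suspension's end time to be determined when it begins, which holds for I/O futures and can fail for ordinary ones.
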